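\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathsf W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Load--Reserve Wasserstein Propagation from One Gaussian Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The load--reserve theorem of Lyu and Huang bounds the error of a diffusion
sampler in a concave transportation cost built from a radial profile of the
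learned drift. Its proof combines continuous-time reflection coupling, the
Tanaka--Meyer formula, Kantorovich duality and the backward equation. We prove
the theorem, with the same cost and rate, using none of these. A short time
interval is split into the deterministic flow of the drift and one Gaussian
increment. The flow misses the target contraction by an amount measured by a
continuous, compactly supported function of the distance. Reflecting the
Gaussian increment recovers that amount, by Taylor's formula. Score and solver
residuals enter through the triangle inequality. No coupled diffusion is
constructed, nothing is mollified, and It\^o's formula is never used.
\end{abstract}

\section{Introduction}

An error analysis of a score-based sampler \citep{song} has to explain how a
mistake made at one time affects the final output. For reverse SDEs with scalar
noise, \citet{lh} answer this in terms of two features of the learned drift:
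its total expansion at distances below a cutoff, called the load, and its
contraction at distances above the cutoff, called the reserve.

Their proof first contracts the learned semigroup by reflection coupling. It
then inserts the residuals by a dual perturbation argument. The most direct
alternative known to us merges the two stages in an approximate reflection
coupling \citep{eberle,ccrw}. Both routes apply stochastic calculus to the
distance between two diffusions. They must therefore deal with the singularity
of that distance at zero, and with a cost whose second derivative exists only
almost everywhere. We show that a calculation with a single Gaussian variable
is enough.

\begin{theorem}[Informal]
Suppose the noise level is at least $\sigma_->0$, and the learned drift has load
$A_R<\infty$ and reserve $m_R>0$ at a cutoff $R$. For an explicit concave cost
$\varphi$, affine beyond $R$, the implemented law $\widetilde\mu_t$ and the ideal
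law $\mu_t$ satisfy
\[
 \W_\varphi(\widetilde\mu_T,\mu_T)
 \le e^{-\rho T}\W_\varphi(\widetilde\mu_0,\mu_0)
 +\int_0^T e^{-\rho(T-t)}(\eta_t+\zeta_t)\,dt .
\]
Here $\eta$ and $\zeta$ are the score and solver residuals, and
\[
 \rho=\Bigl(m_R\wedge\frac{\sigma_-^2}{R^2}\Bigr)
 \exp\Bigl\{-\frac{A_R}{2\sigma_-^2}-\frac12\Bigr\}.
\]
Tail, moment or support information at time $T$ turns this into a bound on
$\W_2^2$. The precise statements are Theorem~\ref{thm:main},
Corollary~\ref{cor:report} and Proposition~\ref{prop:windows}.
\end{theorem}

\paragraph{Contributions.}
The theorem and the cost are due to Lyu and Huang. Our contribution is the proof.
\begin{itemize}
\item \emph{Contraction by calculus.} One chain rule and one Taylor expansion
replace the coupled SDE and its radial analysis.
\item \emph{Residuals by the triangle inequality.} Both residuals are covered by
one pathwise Gr\"onwall estimate. A path-dependent solver needs no separate
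treatment.
\item \emph{Full strength.} The profile may be merely Borel, and no constant is
lost. We need neither moments of the two laws nor a Lipschitz ideal drift.
\end{itemize}

\subsection{Technique overview}

Let $\omega(r)$ be the largest speed at which the learned drift separates two
points at distance $r$. The drift alone would contract $\varphi$ at rate $\rho$
if $\omega\varphi'+\rho\varphi\le0$. We call
\[
 k=[\omega\varphi'+\rho\varphi]_+
\]
the \emph{deficit}. The cost is designed so that $k\le-2\sigma_-^2\varphi''$
almost everywhere. The useful point is that $k$ is uniformly continuous and
vanishes at zero, however rough the profile and $\varphi''$ may be.

Take two points at distance $r$ and a time step $h$. The flow moves them to
distance $r'$, and a coupled Gaussian increment then moves them to distance
$r''$. Uniformly over all pairs of points,
\[
 \varphi(r')\le e^{-\rho h}\varphi(r)+hk(r')+o(h),
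 \qquad
 \E\varphi(r'')\le\varphi(r')-hk(r')+o(h).
\]
For the second inequality we reflect the increment unless $r'$ is tiny. If $r'$
is tiny, then so is $k(r')$, and both points can receive the same increment.
The deficit cancels when the inequalities are added. Each of the two diffusions
differs from ``flow, then Gaussian'' by its integrated residual, up to $o(h)$.
Summing over the steps proves the theorem.

\section{Related work}

We group earlier arguments by where the coupling is built: in continuous time
or step by step.

\paragraph{Continuous-time reflection and adapted costs.}
Coupling by reflection goes back to \citet{lr} and \citet{chenli}. Its use with
a concave function of the distance was developed by \citet{chenwang} and
\citet{eberle}, and that is the mechanism behind every proof discussed here,
ours included. The cost in Lemma~\ref{lem:cost} and the truncation argument in
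Corollary~\ref{cor:report} come from \citet{lh}. We prove both again, and use no
result of that paper as an input.

\paragraph{Couplings of different drifts.}
\citet[Section~6]{eberle} switches reflection off gradually near the diagonal.
This approximate reflection coupling, and its sticky limit, can compare
diffusions with different drifts \citep{ez,degz,suzuki}. See in particular
\citet[Appendix~A.3]{ccrw} and \citet[Section~3.4]{ccde}. Adapting it to the
present setting requires solving a coupled SDE, identifying its marginals by
L\'evy's theorem, deriving an equation for the distance that is valid through
zero, and applying a generalized It\^o formula to a cost that is not $C^2$. We
borrow the idea of not reflecting near the diagonal. For a single increment the
switch can be abrupt, and none of these four tasks arises.

\paragraph{Stepwise couplings.}
\citet{renesse} and \citet{kuwada} obtain reflection couplings on manifolds as
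limits of coupled random walks. Closest to our method is \citet{czs}, who
construct a manifold diffusion from Euler schemes, prove an Eberle-type
contraction, and combine it with one-step error bounds. \citet{em} and
\citet{deegm} study Gaussian chains at a fixed step size through maximal
reflection couplings. Summing one-step errors against a contraction is standard
in the perturbation theory of Markov chains \citep{rs}. What we add is the
pairing of the exact flow with the continuous deficit. It gives a one-step
inequality for the unmodified cost, with an error that does not depend on the
starting points. The only limit we take is then a limit of real numbers.

\section{Propagation inputs and the drift deficit}

We first fix the dynamics and the profile, in the notation of \citet{lh}. We
then define the cost and its deficit.

\subsection{Reverse diffusions and their residuals}

On $[0,T]$, the ideal process $Y_t\sim\mu_t$ and the implemented process
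$X_t\sim\widetilde\mu_t$ are continuous adapted $\R^d$-valued solutions of
\[
 dY_t=b_t(Y_t)\,dt+\sigma_t\,dB_t,
 \qquad
 dX_t=\{\widehat b_t(X_t)+u^{\rm sol}_t\}\,dt+\sigma_t\,dB_t .
\]
The two may live on different filtered spaces. In each case $B$ is a Brownian
motion of the filtration. The process $u^{\rm sol}$ is progressively measurable.

\begin{assumption}[Noise, drift and residuals]\label{ass}
The deterministic measurable schedule satisfies
$0<\sigma_-\le\sigma_t\le\sigma_+<\infty$. The learned drift $\widehat b$ is
Borel, has at most linear growth, and is $L$-Lipschitz in space. The functions
$\eta,\zeta\in L^1([0,T])$ satisfy
\[
 \E\|b_t(Y_t)-\widehat b_t(Y_t)\|\le\eta_t,
 \qquad
 \E\|u_t^{\rm sol}\|\le\zeta_t .
\]
\end{assumption}

The root-mean-square residuals of \citet{lh} qualify, by Cauchy--Schwarz.

\subsection{The profile and its affine-tail cost}

\begin{definition}[Profile, load and reserve]
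A Borel function $\bar\kappa:(0,\infty)\to\R$ is a \emph{certified profile} if
there is a set $J\subset[0,T]$ of full measure such that
\begin{equation}\label{eq:profile}
 \langle\widehat b_t(x)-\widehat b_t(y),x-y\rangle
 \le-\bar\kappa(\|x-y\|)\,\|x-y\|^2
 \qquad(t\in J,\ x\ne y).
\end{equation}
Its \emph{load} and \emph{reserve} at $R>0$ are
$A_R=\int_0^R[-\bar\kappa(r)]_+\,r\,dr$ and
$m_R=\essinf_{r\ge R}\bar\kappa(r)$.
\end{definition}

Fix a certified profile and a cutoff with $A_R<\infty$ and $m_R>0$. Put
\begin{equation}\label{eq:cost}
\begin{gathered}
 \varphi(r)=\int_0^r\exp\Bigl\{-\frac1{2\sigma_-^2}
 \int_0^{s\wedge R}[-\bar\kappa(u)]_+\,u\,du-\frac{s\wedge R}{2R}\Bigr\}\,ds,\\
 a=\exp\Bigl\{-\frac{A_R}{2\sigma_-^2}-\frac12\Bigr\},
 \qquad
 \rho=a\Bigl(m_R\wedge\frac{\sigma_-^2}{R^2}\Bigr).
\end{gathered}
\end{equation}
These are the objects $\varphi_R$, $a_R$, $\rho_R$ constructed for Theorem~4 of
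\citet{lh}.

\begin{lemma}[Affine-tail cost]\label{lem:cost}
We have $\varphi(0)=0$. The derivative $\varphi'$ is absolutely continuous and
nonincreasing, with $\varphi'(0)=1$ and $\varphi'=a$ on $[R,\infty)$. In
particular $ar\le\varphi(r)\le r$. Moreover,
\begin{equation}\label{eq:gen}
 2\sigma_-^2\varphi''(r)-\bar\kappa(r)\,r\,\varphi'(r)\le-\rho\,\varphi(r)
 \qquad\text{for a.e. }r>0 .
\end{equation}
\end{lemma}

Let $\W_\varphi(\nu,\xi)\in[0,\infty]$ be the infimum of $\E\varphi(\|U-V\|)$
over couplings $U\sim\nu$, $V\sim\xi$. Since $\varphi(\|x-y\|)$ is a metric,
$\W_\varphi$ satisfies the triangle inequality \citep[Chapter~6]{villani}. Also
$a\W_1\le\W_\varphi\le\W_1\le\W_2$.

\subsection{The deficit}

For $r\ge0$, define
\[
 \omega(r)=\sup_{t\in J,\ x\in\R^d,\ \|n\|=1}
 \langle\widehat b_t(x+rn)-\widehat b_t(x),n\rangle,
 \qquad
 k(r)=[\omega(r)\varphi'(r)+\rho\varphi(r)]_+ .
\]

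\begin{lemma}[Regularity of the deficit]\label{lem:deficit}
The function $k$ is continuous, vanishes at $0$ and on $[R,\infty)$, and
satisfies $2\sigma_-^2\varphi''\le-k$ almost everywhere.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cost}.

\section{Main results: one-step contraction and adapted propagation}
\label{sec:main}

Fix $\eps>0$. By Lemma~\ref{lem:deficit}, $k$ is uniformly continuous, so we can
choose $\delta>0$ with
\begin{equation}\label{eq:delta}
 |k(r)-k(s)|\le\eps\qquad\text{whenever }|r-s|\le\delta .
\end{equation}
Consider a step $[t,t+h]\subset[0,T]$ with $h>0$ and $(e^{Lh}-1)R\le\delta$. Let
$F_s(x)$ solve the ODE $\partial_sF_s=\widehat b_s(F_s)$ with $F_t(x)=x$, and
write $F=F_{t+h}$. We compare both diffusions with the kernel
\[
 K(x,\cdot)=\mathcal N\bigl(F(x),vI\bigr),
 \qquad v=\int_t^{t+h}\sigma_s^2\,ds\ge\sigma_-^2h .
\]

\subsection{The flow incurs the deficit and the noise repays it}

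\begin{lemma}[Flow step]\label{lem:flow}
For all $x,y$, the distances $r=\|x-y\|$ and $r'=\|F(x)-F(y)\|$ satisfy
\[
 \varphi(r')\le e^{-\rho h}\varphi(r)+hk(r')+\eps h .
\]
\end{lemma}

\begin{lemma}[Gaussian step]\label{lem:gauss}
For $x,y\in\R^d$ at distance $r$, define the orthogonal matrix
\[
 O(x,y)=
 \begin{cases}
  I-2nn^\top\ \text{ with }n=(x-y)/r,& r\ge\delta,\\
  I,& r<\delta .
 \end{cases}
\]
If $G\sim\mathcal N(0,\sigma_-^2hI)$, then
\[
 \E\,\varphi\bigl(\|x+G-y-O(x,y)G\|\bigr)\le\varphi(r)-hk(r)+\eps h+Ch^2,
\]
where $C$ depends only on $\delta$, $\sigma_-$ and $\|k\|_\infty$.
\end{lemma}

Applying these lemmas in turn cancels the deficit.

\begin{proposition}[One-step contraction]\label{prop:step}
For all probability laws $\nu,\xi$ on $\R^d$,
\[
 \W_\varphi(\nu K,\xi K)\le e^{-\rho h}\W_\varphi(\nu,\xi)+2\eps h+Ch^2 .
\]
\end{proposition}

The three proofs are in Appendix~\ref{app:step}.

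\subsection{Propagation and terminal reporting}

The residuals appear only in the next estimate.

\begin{lemma}[Splitting error]\label{lem:split}
Let $dZ_s=\{\widehat b_s(Z_s)+w_s\}\,ds+\sigma_s\,dB_s$, where $w$ is
progressively measurable and $\int_t^{t+h}\E\|w_s\|\,ds<\infty$. The laws $\nu_s$
of $Z_s$ satisfy
\[
 \W_\varphi(\nu_{t+h},\nu_tK)
 \le e^{Lh}\Bigl(\int_t^{t+h}\E\|w_s\|\,ds+L\sigma_+\sqrt d\,h^{3/2}\Bigr).
\]
\end{lemma}

\begin{theorem}[Load--reserve propagation]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\bar\kappa$ be a certified profile with
$A_R<\infty$ and $m_R>0$. With $\varphi$ and $\rho$ as in \eqref{eq:cost},
\[
 \W_\varphi(\widetilde\mu_T,\mu_T)
 \le e^{-\rho T}\W_\varphi(\widetilde\mu_0,\mu_0)
 +\int_0^Te^{-\rho(T-t)}(\eta_t+\zeta_t)\,dt .
\]
In particular, $\W_\varphi(\widetilde\mu_T,\mu_T)$ is at most
\[
 \Gamma_T:=e^{-\rho T}\W_2(\widetilde\mu_0,\mu_0)
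 +\int_0^Te^{-\rho(T-t)}(\eta_t+\zeta_t)\,dt .
\]
\end{theorem}

This contains Theorem~5 of \citet{lh}. The next two statements recover their
terminal bounds and their rule for joining windows.

\begin{corollary}[Quadratic error at time $T$]\label{cor:report}
In the setting of Theorem~\ref{thm:main}, suppose that $\gamma:=\Gamma_T/a$ is
finite. If $\gamma=0$, then $\widetilde\mu_T=\mu_T$. Otherwise the following hold.
\begin{enumerate}
\item If $S_\lambda=\int e^{\lambda\|x\|^2}\,d(\mu_T+\widetilde\mu_T)<\infty$
for some $\lambda>0$, then
\[
 \W_2^2(\widetilde\mu_T,\mu_T)\le\frac{7\gamma}{\sqrt\lambda}
 \sqrt{\log\Bigl(e+\frac{S_\lambda}{\gamma\sqrt\lambda}\Bigr)} .
\]
\item If $M_q=\int\|x\|^q\,d(\mu_T+\widetilde\mu_T)<\infty$ for some $q>2$, then
\[
 \W_2^2(\widetilde\mu_T,\mu_T)\le2\,\gamma^{\frac{q-2}{q-1}}M_q^{\frac1{q-1}} .
\]
\item If one set of diameter at most $D$ supports both laws, then
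$\W_2^2(\widetilde\mu_T,\mu_T)\le D\gamma$.
\end{enumerate}
\end{corollary}

\begin{proposition}[Several windows]\label{prop:windows}
Let $0=T_0<\dots<T_N=T$. Suppose the hypotheses of Theorem~\ref{thm:main} hold
on each $[T_{j-1},T_j]$, with data $(\varphi_j,\rho_j,a_j)$. Set $a_0=1$,
$\Delta_0=\W_2(\widetilde\mu_0,\mu_0)$ and
\[
 \Delta_j=e^{-\rho_j(T_j-T_{j-1})}\frac{\Delta_{j-1}}{a_{j-1}}
 +\int_{T_{j-1}}^{T_j}e^{-\rho_j(T_j-t)}(\eta_t+\zeta_t)\,dt .
\]
Then $\W_{\varphi_j}(\widetilde\mu_{T_j},\mu_{T_j})\le\Delta_j$ for
$1\le j\le N$, and Corollary~\ref{cor:report} holds with $\gamma=\Delta_N/a_N$.
\end{proposition}

Appendix~\ref{app:prop} proves the results of this subsection.

\begin{remark}
We use the cost only through the properties listed in Lemma~\ref{lem:cost}. The
results therefore hold for any $(\varphi,\rho,a)$ with those properties and
$\rho,a>0$, including the tunable family of \citet{lh}.
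\end{remark}

\section{Conclusion}

Load--reserve propagation follows from a cancellation inside one time step. The
flow falls short of the desired contraction by $hk$, and a reflected Gaussian
increment supplies $hk$. Because $k$ is uniformly continuous and $k(0)=0$,
neither the roughness of the profile nor the diagonal needs further analysis.

\appendix

\section{The cost and its deficit}\label{app:cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Everything except \eqref{eq:gen} can be read off from \eqref{eq:cost}. For a.e.\
$r<R$ we have
$2\sigma_-^2\varphi''=-([-\bar\kappa]_+r+\sigma_-^2/R)\varphi'$. The left side
of \eqref{eq:gen} is then at most $-\sigma_-^2a/R\le-\rho r$. For a.e.\ $r>R$ it
equals $-\bar\kappa(r)ra\le-m_Rar\le-\rho r$. In both cases
$-\rho r\le-\rho\varphi(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
The function $\omega$ is a supremum of $L$-Lipschitz functions of $r$ that vanish
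at $0$, so it has the same two properties. Hence $k$ is continuous and $k(0)=0$.
By \eqref{eq:profile}, $\omega(r)\le-\bar\kappa(r)r$. Thus \eqref{eq:gen} gives
$\omega\varphi'+\rho\varphi\le-2\sigma_-^2\varphi''$ a.e. The right side is
nonnegative, so it also bounds $k$. It vanishes on $(R,\infty)$, so $k=0$ on
$[R,\infty)$ by continuity.
\end{proof}

\section{One-step contraction}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
The case $x=y$ is trivial, so let $x\ne y$ and $r_s=\|F_s(x)-F_s(y)\|$.
Gr\"onwall's inequality, run forward and backward in time, gives
$e^{-Lh}r_s\le r_{s'}\le e^{Lh}r_s$ for $s,s'\in[t,t+h]$. In particular
$r_s>0$. For a.e.\ $s$ we have $\dot r_s\le\omega(r_s)$, and therefore
\[
 \frac d{ds}\varphi(r_s)\le\omega(r_s)\varphi'(r_s)\le k(r_s)-\rho\varphi(r_s).
\]
Since $k\ge0$, integration gives
$\varphi(r')\le e^{-\rho h}\varphi(r)+\int_t^{t+h}k(r_s)\,ds$.
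It remains to check that $k(r_s)\le k(r')+\eps$. If $r_s\ge R$, then
$k(r_s)=0$. If $r_s<R$, then $|r'-r_s|\le(e^{Lh}-1)R\le\delta$, and
\eqref{eq:delta} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
If $r<\delta$, the distance stays equal to $r$. The claim holds because
$k(r)\le k(0)+\eps=\eps$.

If $r\ge\delta$, the new difference vector is $(r+z)n$, where
$z=2\langle G,n\rangle\sim\mathcal N(0,4\sigma_-^2h)$. We claim that for every
real $z$,
\begin{equation}\label{eq:taylor}
 \varphi(|r+z|)\le\varphi(r)+\varphi'(r)z-\frac{k(r)-\eps}{4\sigma_-^2}\,z^2+cz^4,
 \qquad
 c=\frac2{\delta^3}+\frac{\|k\|_\infty}{4\sigma_-^2\delta^2}.
\end{equation}
For $|z|\le\delta$ we have $r+z\ge0$. By Lemma~\ref{lem:deficit} and
\eqref{eq:delta}, $2\sigma_-^2\varphi''\le-(k(r)-\eps)$ a.e.\ between $r$ and
$r+z$. So \eqref{eq:taylor} follows from Taylor's formula with integral
remainder. For $|z|>\delta$, use that $\varphi$ is $1$-Lipschitz:
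\[
 \varphi(|r+z|)-\varphi(r)-\varphi'(r)z+\frac{k(r)-\eps}{4\sigma_-^2}\,z^2
 \le2|z|+\frac{\|k\|_\infty}{4\sigma_-^2}\,z^2\le cz^4 .
\]
Now take expectations in \eqref{eq:taylor}, using $\E z=0$,
$\E z^2=4\sigma_-^2h$ and $\E z^4=48\sigma_-^4h^2$. This proves the lemma with
$C=48\sigma_-^4c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $(U,V)$ be any coupling of $\nu$ and $\xi$. Take
$G\sim\mathcal N(0,\sigma_-^2hI)$ and $H\sim\mathcal N(0,(v-\sigma_-^2h)I)$,
independent of each other and of $(U,V)$. Put
\[
 U'=F(U)+G+H,\qquad V'=F(V)+O\bigl(F(U),F(V)\bigr)G+H .
\]
Given $(U,V)$, the matrix $O$ is fixed and orthogonal, so $OG$ has the law of
$G$. Hence $U'\sim\nu K$ and $V'\sim\xi K$. The vector $H$ cancels in $U'-V'$.
With $r'=\|F(U)-F(V)\|$, Lemma~\ref{lem:gauss} and then Lemma~\ref{lem:flow} give
\begin{align*}
 \E\bigl[\varphi(\|U'-V'\|)\,\big|\,U,V\bigr]
 &\le\varphi(r')-hk(r')+\eps h+Ch^2\\
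 &\le e^{-\rho h}\varphi(\|U-V\|)+2\eps h+Ch^2 .
\end{align*}
Take expectations, and then the infimum over couplings.
\end{proof}

\section{Summing the steps and reporting}\label{app:prop}

\subsection{Propagation}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $N_s=\int_t^s\sigma_u\,dB_u$. Then $N_{t+h}\sim\mathcal N(0,vI)$ is
independent of $Z_t$, so $F(Z_t)+N_{t+h}\sim\nu_tK$. The error
$E_s=Z_s-F_s(Z_t)-N_s$ satisfies, path by path,
\[
 \|E_s\|
 =\Bigl\|\int_t^s\bigl\{\widehat b_u(Z_u)-\widehat b_u(F_u(Z_t))+w_u\bigr\}\,du\Bigr\|
 \le\int_t^s\bigl(L\|E_u\|+L\|N_u\|+\|w_u\|\bigr)\,du .
\]
By Gr\"onwall's inequality,
$\|E_{t+h}\|\le e^{Lh}\int_t^{t+h}(\|w_u\|+L\|N_u\|)\,du$. Take expectations,
and use $\E\|N_u\|\le\sigma_+\sqrt{dh}$ and $\varphi(r)\le r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D(t)=\W_\varphi(\widetilde\mu_t,\mu_t)$. We may assume $D(0)<\infty$. Fix
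$\eps$ and $\delta$ as in \eqref{eq:delta}. Take $h=T/N$, with the integer $N$
so large that $h\le1$ and $(e^{Lh}-1)R\le\delta$. On each step $[t,t+h]$,
\[
 D(t+h)\le\W_\varphi(\widetilde\mu_{t+h},\widetilde\mu_tK)
 +\W_\varphi(\widetilde\mu_tK,\mu_tK)+\W_\varphi(\mu_tK,\mu_{t+h}).
\]
Proposition~\ref{prop:step} bounds the middle term. Lemma~\ref{lem:split} bounds
the other two, with $w_s=u_s^{\rm sol}$ for $X$ and
$w_s=b_s(Y_s)-\widehat b_s(Y_s)$ for $Y$. Thus
\[
 D(t+h)\le e^{-\rho h}D(t)+e^{Lh}\int_t^{t+h}(\eta_s+\zeta_s)\,ds
 +2\eps h+C'h^{3/2},
\]
where $C'=C+2e^LL\sigma_+\sqrt d$ does not depend on $t$ or $h$. Iterate over
the $N$ steps. Since $e^{-\rho(T-t-h)}\le e^{\rho h}e^{-\rho(T-s)}$ for
$s\in[t,t+h]$, we obtain
\[
 D(T)\le e^{-\rho T}D(0)
 +e^{(L+\rho)h}\int_0^Te^{-\rho(T-s)}(\eta_s+\zeta_s)\,ds
 +T\bigl(2\eps+C'\sqrt h\bigr).
\]
Let $N\to\infty$, and then $\eps\to0$. The bound by $\Gamma_T$ follows from
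$\W_\varphi\le\W_2$.
\end{proof}

\subsection{Terminal bounds and changes of window}

\begin{proof}[Proof of Corollary~\ref{cor:report}]
Theorem~\ref{thm:main} gives $\W_1(\widetilde\mu_T,\mu_T)\le\gamma$, which
settles the case $\gamma=0$. The infimum defining $\W_1$ is attained
\citep[Theorem~4.1]{villani}. So there is a coupling $(U,V)$ for which
$r=\|U-V\|$ has $\E r\le\gamma$. It suffices to bound $\E r^2$.

In case 3, use $r^2\le Dr$. In case 2, use $\E r^q\le2^{q-1}M_q$ and H\"older's
inequality $\E r^2\le(\E r)^{(q-2)/(q-1)}(\E r^q)^{1/(q-1)}$.

In case 1, convexity and $r^2/4\le(\|U\|^2+\|V\|^2)/2$ give
$\E e^{\lambda r^2/4}\le S_\lambda/2$. For any $\ell>0$, treating $r\le\ell$ and
$r>\ell$ separately shows that
\[
 r^2\le\ell r+\frac8\lambda\,e^{-\lambda\ell^2/8}e^{\lambda r^2/4}.
\]
Choose $\ell=\sqrt{8\Lambda/\lambda}$, where
$\Lambda=\log\bigl(e+S_\lambda/(\gamma\sqrt\lambda)\bigr)\ge1$. Then
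$\E r^2\le(\sqrt{8\Lambda}+4)\gamma/\sqrt\lambda\le7\gamma\sqrt{\Lambda/\lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:windows}]
By induction, the two laws at time $T_{j-1}$ satisfy
$\W_{\varphi_j}\le\W_1\le\Delta_{j-1}/a_{j-1}$. Theorem~\ref{thm:main} on the
$j$th window gives $\W_{\varphi_j}\le\Delta_j$ at time $T_j$, and hence
$\W_1\le\Delta_j/a_j$. The proof of Corollary~\ref{cor:report} uses only this
last bound, at $j=N$.
\end{proof}

\section{Scope and limitations}

Like the original theorem, our argument assumes a globally Lipschitz learned
drift and additive noise. The constants $L$, $\sigma_+$ and $d$ affect only
errors that disappear as $h\to0$.

The noise need not be scalar. Suppose $\sigma_t$ is a deterministic matrix with
$\sigma_-^2I\preceq\sigma_t\sigma_t^\top\preceq\sigma_+^2I$. Replace $vI$ by
$\int_t^{t+h}\sigma_s\sigma_s^\top\,ds$ in the definitions of $K$ and $H$, and
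the proofs are otherwise unchanged. Reflecting only an isotropic part of the
noise in this way is a device of \citet{pw}.

\citet{lh} also prove Hardy-capacity estimates, give sharpness examples, and
develop ways to certify a profile. The propagation theorem does not depend on
those results, in their proof or in ours, and we do not revisit them.

\end{document}
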